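# Policy Evaluation Can Imitate Any Supervised Learner: A PAC-Bayesian Reduction and Its Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch reinforcement learning must estimate a value function without observing any of its values. This paper shows that every regression algorithm can nevertheless be converted into an estimator that uses only one-step on-policy transitions. Suppose the algorithm would reach squared error $b(t)$ from $t$ noisy labels of the true value function, and let $H=1/(1-\gamma)$. Then $n$ transitions give squared error of order
$$\frac Hn\int_{n/H}^{2n}b(t)\,dt,$$
up to a constant rescaling of $n$ and an additive $H/n$. The guarantee holds in each environment separately. It needs no function class, Bellman completeness, double sampling or knowledge of $b$. We prove a matching lower bound for every nonincreasing curve $b$ that is at least of order $\log(2H)/t$. One consequence is a model-free estimator that competes with the Bayes risk of an arbitrary prior when the prior is correct, and with an arbitrary fallback method when it is not. The reduction extends to off-policy control under a coverage condition.

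## 1 Introduction

Supervised learning has many ways to exploit domain knowledge, including Bayesian priors, neighbourhood structure and network architectures. Their guarantees assume labelled examples. A batch of transitions contains no labels, because the natural target for a state involves the unknown value of its successor. Guarantees for reinforcement learning (RL) have therefore been derived again for each method, usually under additional assumptions.

Fard, Pineau and Szepesvári (2011) sought a policy evaluation method that is as data-efficient as Bayesian inference under a good prior and remains safe under a bad one. They proved a PAC-Bayesian bound on the value error and observed the desired behaviour in experiments. Their bound does not compare the method with Bayesian inference. It also converges at rate $n^{-1/2}$, and it contains a conditional variance whose estimation generally requires two successors of the same state.

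Later work has removed double sampling for specified sets of candidates. For linear classes, Mou, Pananjady and Wainwright (2020) give oracle inequalities and show that the approximation factor of Tsitsiklis and Van Roy (1997) is unavoidable. Van der Laan and Kallus (2026) treat convex classes under entropy conditions. Tournaments select among finitely many candidates (Xie and Jiang, 2021; Liu et al., 2025; van der Laan, Syrgkanis and Kallus, 2026). These results charge for the dimension, entropy or cardinality of a class. They do not say whether an arbitrary method that would learn the value function from labels has a counterpart that learns it from transitions.

This paper shows that such a counterpart always exists, and determines its worst-case cost. We run the given learner on imagined labels and let its own sequential predictions define a PAC-Bayesian prior. Transitions are used only to compare pairs of functions. The resulting error is an area under the learner's learning curve (Theorem 3), and no reduction can guarantee a smaller order of error (Corollary 8). Taking the learner to be a posterior mean gives, for every prior, the two-sided guarantee that Fard et al. were aiming at (Corollary 4).

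## 2 Background and Notation

Consider a Markov decision process with measurable state space $\mathcal X$, finite action set $\mathcal A$, rewards in $[0,1]$ and discount factor $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. For a policy $\pi$ we use the normalized value function $v=(1-\gamma)V^\pi$. It belongs to the set $\mathcal F$ of all measurable functions from $\mathcal X$ to $[0,1]$. Squared errors for $V^\pi$ are $H^2$ times those stated below.

An *environment* is the Markov reward process induced by $\pi$, together with an invariant distribution $\rho$. A *transition* $(X,R,X')$ has $X\sim\rho$ and follows the process for one step. Thus
$$X'\sim\rho,\qquad v(X)=\mathbb E[(1-\gamma)R+\gamma v(X')\mid X].\tag{1}$$
We write $\|\cdot\|$ for the $L^2(\rho)$ norm and $\varepsilon(f)=\|f-v\|^2$. The integral of $\Phi$ under a measure $\mu$ is $\mu\Phi$, and $K$ is the Kullback–Leibler divergence.

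A *label model* is a family of distributions $(L_\theta)_{\theta\in[0,1]}$ on $\mathbb R$ such that, for some $\lambda>0$,
$$K(L_\theta,L_{\theta'})\le\tfrac\lambda2(\theta-\theta')^2.\tag{2}$$
The main example is $L_\theta=\mathcal N(\theta,1/\lambda)$. Throughout, $c$ and $C$ denote positive constants that depend only on $\lambda$.

A *learner* $A$ maps finite sequences of state–label pairs to $\mathcal F$, measurably in the sample and the query state. This covers all regression algorithms, since clipping the output and averaging out internal randomness cannot increase squared error. The *learning curve* of $A$ in an environment is
$$\ell(t)=\mathbb E\,\varepsilon\big(A((U_1,Y_1),\dots,(U_t,Y_t))\big),\qquad t=0,1,\dots,$$
where the pairs are independent, $U_i\sim\rho$ and $Y_i\sim L_{v(U_i)}$. The curve includes any approximation error of the learner. Our estimators see neither these labels nor the curve.

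## 3 A general PAC-Bayes reduction

We first give a result that involves no Markov structure. Here $\rho$ is any distribution and $v\in\mathcal F$ is any target.

A *comparison* is a bounded statistic $T(f,g)=-T(g,f)$, computed measurably from a data set $\mathcal D$ and the values of $f,g$ at finitely many points determined by $\mathcal D$. Positive values favour $g$.

**Theorem 1.** *Suppose that, for some $\alpha>0$, $\beta\ge0$, $C_0\ge1$ and all $f,g\in\mathcal F$,*
$$\mathbb E\,e^{-T(f,g)}\le C_0\exp\{-\alpha\,\varepsilon(f)+\beta\,\varepsilon(g)\}.\tag{3}$$
*Let $A^1,\dots,A^M$ be learners with learning curves $\ell_1,\dots,\ell_M$. Let $0\le m\le N$ be integers with $(e^\lambda-1)m\le\alpha/2$. Given $2N$ independent states from $\rho$, independent of $\mathcal D$, the estimator $\hat v$ defined below satisfies*
$$\mathbb E\,\varepsilon(\hat v)\le\frac4\alpha\min_k\Big\{(\beta+\lambda m)\,\ell_k(N)+\frac\lambda2\sum_{t=m}^{N-1}\ell_k(t)+\log(MC_0)\Big\}.$$

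Arrange the states in two lists $U^j_1,\dots,U^j_N$, for $j=1,2$, and put $\bar\jmath=3-j$. A *proposal* $s=(k,\theta)$ consists of a learner index $k$ and a guessed value $\theta^j_i\in[0,1]$ for each listed state. Let $\mu^j_s$ be the law of $(k,y)$, where the imagined labels $y_i\sim L_{\theta^j_i}$, $i\le N$, are independent. Each pair $(k,y)$ determines functions
$$f^j_t=A^k\big((U^j_1,y_1),\dots,(U^j_t,y_t)\big),\qquad 0\le t\le N.$$
Define
$$S_j(s)=\mu^j_s\sum_{t=m}^{N-1}\big(f^j_t(U^j_{t+1})-\theta^j_{t+1}\big)^2,\qquad
O_j(s)=\mu^j_s\sum_{i=1}^{m}\big(f^j_N(U^{\bar\jmath}_i)-\theta^{\bar\jmath}_i\big)^2,$$
$$\operatorname{pen}(s)=\lambda\sum_{j=1}^2\Big(\tfrac12S_j(s)+O_j(s)\Big).$$
The penalty is small when the learner finds the guesses predictable. Later guesses are predicted from earlier labels in the same list. The first $m$ guesses are predicted from the other list, which keeps the initial part of the learning curve out of the bound.

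Let $G(s,s')$ be the sum over $j$ of the average of $T(f,g)$, where $f$ and $g$ are independent draws of $f^j_N$ under $\mu^j_s$ and $\mu^j_{s'}$. The estimator is
$$\hat s\in\arg\min_s\Big\{\operatorname{pen}(s)+\max_{s'}\big[G(s,s')-\operatorname{pen}(s')\big]\Big\},\qquad
\hat v=\frac12\sum_{j=1}^2\mu^j_{\hat s}f^j_N.\tag{4}$$
By (2) and Pinsker's inequality, $\mu^j_s$ is continuous in total variation. Hence $G$ and $\operatorname{pen}$ are continuous on the compact set of proposals, and a measurable minimizer exists. The proof of Theorem 1 is in the appendix.

## 4 Application to RL

It remains to build a comparison from transitions. Let
$$\delta_f=f(X)-(1-\gamma)R-\gamma f(X'),\qquad
\tau(f,g)=\big(f(X)-g(X)\big)\left[\frac{\delta_f}{2-g(X)^2}+\frac{\delta_g}{2-f(X)^2}\right].$$
This statistic is antisymmetric. The denominators create a positive drift wherever $g$ fluctuates along a transition. That drift pays for the variance of the statistic, and only one factor of $H$ is lost.

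**Lemma 2.** *For $n$ independent transitions, $T=\frac1{250}\sum_{i=1}^n\tau_i$ satisfies (3) with $\alpha=n/(8000H)$, $\beta=2n$ and $C_0=1$.*

The proof is in the appendix. For a nonincreasing function $b:[0,\infty)\to[0,1]$ and real $n>0$, define
$$\Psi_b(n)=\frac Hn\int_{n/H}^{2n}b(t)\,dt.$$

**Theorem 3.** *Fix any learners $A^1,\dots,A^M$. There is an estimator, depending only on these learners, the label model, $\gamma$ and $3n$ independent transitions, such that in every environment*
$$\mathbb E\,\varepsilon(\hat v)\le\frac{CH}{n}\min_k\Big\{n\,\ell_k(n)+\sum_{t=\lfloor cn/H\rfloor}^{n-1}\ell_k(t)+\log M\Big\}.\tag{5}$$
*In particular, if some $\ell_k$ is bounded by a nonincreasing function $b$ in that environment, then*
$$\mathbb E\,\varepsilon(\hat v)\le C\Big\{\Psi_b(cn)+\frac{H\log(eM)}n\Big\}.\tag{6}$$

*Proof.* Use $n$ transitions for Lemma 2 and the start states of the others for the two lists. Apply Theorem 1 with $N=n$, $m=\lfloor cn/H\rfloor$ and $c=\min\{1/2,\,1/(16000(e^\lambda-1))\}$. This gives (5).

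The sum in (5) is at most $2+\int_{cn/H}^nb$. Monotonicity gives
$$nb(n)+\int_{2cn}^nb\le2n\,b(2cn)\le\frac2c\int_{cn}^{2cn}b,$$
and (6) follows. □

The first term of (5) is the learner's final error. The second is the cost of describing its training labels using its own predictions. The third is the cost of choosing a learner.

Any bound on expected squared error for random-design regression in the label model now gives a bound for policy evaluation. This applies, for example, to Gaussian process methods (van der Vaart and van Zanten, 2011) and deep networks (Schmidt-Hieber, 2020). Whatever structure the learner adapts to needs to be present only in $v$ and $\rho$. No regularity of the transition kernel is required.

For independent segments of length $h$ started from $\rho$, treat each segment as one transition with discount $\gamma^h$ and reward $\frac{1-\gamma}{1-\gamma^h}\sum_{i<h}\gamma^iR_i$. Theorem 3 then holds with $1/(1-\gamma^h)$ in place of $H$.

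### 4.1 Priors that may be wrong

Let $\Pi$ be any prior over value functions. Let $B(t)$ be the Bayes risk of estimating $v\sim\Pi$ from $t$ labels at states drawn from $\rho$.

**Corollary 4.** *Fix $\Pi$ and any fallback learner, with learning curve $\ell$. Put $m=\lfloor cn/H\rfloor$. A single estimator based on $3n$ transitions has both of the following properties.*

*(a) For every $\rho$, and every random environment with invariant distribution $\rho$ whose value function has law $\Pi$,*
$$\mathbb E\,\varepsilon(\hat v)\le CH\{B(m)+1/n\}.$$

*(b) In every fixed environment,*
$$\mathbb E\,\varepsilon(\hat v)\le CH\Big\{\max_{m\le t\le n}\ell(t)+1/n\Big\}.$$

*Proof.* Apply (5) to the fallback learner and the posterior mean, which does not depend on $\rho$. Part (b) is immediate. For (a), the bound for a fixed $k$ is affine in $\ell_k$. The prior average of the posterior mean's learning curve is $B$, which is nonincreasing. □

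In (a), the dynamics and reward noise may depend adversarially on $v$. The term $1/n$ disappears if the fallback is omitted.

This is the right benchmark for each individual prior. Suppose $\Pi$ is supported on functions with values in $[1/3,2/3]$. Let $L_\theta$ be Bernoulli with mean $\theta$ clipped to this interval, so that (2) holds with $\lambda=9$. In the environment with $X'=X$ and $R\sim L_{v(X)}$, the value function is $v$ and a transition is exactly one label. No estimator can therefore guarantee less than $B(3n)$. For fixed $\gamma$, part (a) without the fallback is optimal for every such prior, up to constant factors in risk and sample size that do not depend on the prior.

### 4.2 Control from off-policy data

Now let the target be $q=(1-\gamma)Q^*$. The data are independent triples $(Z,R,X')$, where the state–action pair $Z$ has an unknown law $\nu$. Errors and learning curves refer to $q$ and $\nu$. Assume that, for a known $\kappa\ge1$, the transition kernel $P$ satisfies
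$$\int\max_a\psi(x',a)\,P(dx'\mid z)\le\kappa\int\psi\,d\nu
\qquad\text{for all }z\text{ and all measurable }\psi\ge0.\tag{7}$$
This follows from the coverage assumption of Xie and Jiang (2021), namely $\nu(a\mid x)\ge1/C_A$ and $P(dx'\mid z)\le C_S\,\nu(dx')$, with $\kappa=C_SC_A$.

**Lemma 5.** *Under (7), there is a comparison based on $n$ triples that satisfies (3) with $\alpha=n/(576\kappa H^2)$, $\beta=29\kappa n$ and $C_0=3$.*

The proof is in the appendix. Theorem 1 with $N=n$ gives the following result.

**Theorem 6.** *For any learners $A^1,\dots,A^M$ on $\mathcal X\times\mathcal A$, there is an estimator based on $3n$ triples such that, whenever (7) holds,*
$$\mathbb E\|\hat q-q\|_\nu^2\le\frac{C\kappa H^2}{n}\min_k\Big\{\kappa n\,\ell_k(n)+\sum_{t=\lfloor cn/(\kappa H^2)\rfloor}^{n-1}\ell_k(t)+\log(3M)\Big\}.$$

Suppose the initial state distribution also satisfies (7) in place of $P(\cdot\mid z)$. Then the greedy policy of $\hat q$ loses at most $2H\sqrt\kappa\,\|\hat q-q\|_\nu$ in normalized value. Indeed, its loss is at most $2\sum_t\gamma^t\,\mathbb E\max_a|\hat q-q|(X_t,a)$, and (7) applies to the law of every $X_t$.

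## 5 Lower Bound

In this section the labels are Gaussian with unit variance and $H\ge2$. We show that every part of the area $\Psi_b$ can contribute to the error.

**Theorem 7.** *For every $n\ge1$ and nonincreasing $b:[0,\infty)\to[0,1]$, there is a finite family of irreducible finite-state environments, with a common invariant distribution and common deterministic rewards, with the following properties.*

*(a) One learner has $\ell(t)\le b(t)+8500\log_2(2H)/t$ in every member of the family, for all $t\ge1$.*

*(b) For a uniformly drawn member, every estimator based on $n$ transitions has $\mathbb E\,\varepsilon(\hat v)\ge c\min\{1,\Psi_b(Cn)\}$.*

The proof is in the appendix. Part (b) applies even to a Bayesian who knows the entire prior over environments.

Define the cost of imitating a learning curve $b$ by
$$\mathcal E(b,n)=\sup_{\mathcal X,\,A}\ \inf_{\hat v}\ \sup_{\text{environments with }\ell\le b}\mathbb E\,\varepsilon(\hat v).$$
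Here $\ell$ is the curve of $A$, and $\hat v$ uses $3n$ transitions and may depend on both $A$ and $b$.

**Corollary 8.** *If $b$ is nonincreasing and $b(t)\ge\min\{1,\,17000\log_2(2H)/t\}$ for all $t>0$, then*
$$c\min\{1,\Psi_b(Cn)\}\le\mathcal E(b,n)\le C\min\{1,\Psi_b(cn)\}.$$

*Proof.* For the lower bound, apply Theorem 7 to $b/2$ and $3n$, and use $\ell\le1$. For the upper bound, use (6), $\varepsilon\le1$ and $\Psi_b(cn)\ge Hb(2cn)\ge H/n$. □

### 5.1 Case Study: Polynomial Learning Curves

Take $b(t)=\min\{1,(d/t)^a\}$, with $d\ge17000\log_2(2H)$ and $n\ge dH$. Table 1 evaluates Corollary 8.

Table 1: Optimal cost of imitation, up to constants depending on $a$. Errors are truncated at 1.

| Exponent | Error from $n$ transitions | Transitions per label at equal small error |
|---|---|---|
| $0<a<1$ | $H(d/n)^a$ | $H^{1/a}$ |
| $a=1$ | $dH\log(2H)/n$ | $H\log(2H)$ |

A Monte Carlo label costs about $H$ consecutive transitions. The table shows that no such fixed exchange rate holds for disconnected transitions. Even for the parametric curve $d/t$, an additional factor $\log H$ is necessary.

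## 6 Discussion

Any method that learns a value function from noisy labels can be imitated from one-step on-policy transitions, and $\Psi_b$ describes the worst-case cost. The result places Bayesian priors and all other inductive biases under one guarantee.

The closest reduction is that of Hopkins et al. (2024), who run a learner on every labelling of an unlabelled sample and select among the outputs. With $t$ noisy binary labels there can be $2^t$ outputs. Selecting among them, even with Lemma 2, gives error of order $H\{b(t)+t/n\}$. For $b(t)=d/t$ this is at best $H\sqrt{d/n}$, against $dH\log(2H)/n$ here.

Several ingredients have earlier sources. Forming a joint law from a learner's sequential predictions follows Dawid (1984) and Yang (2001). Analysing with a prior that depends on the truth follows Catoni's (2007) localization. The min–max criterion (4) follows estimation by testing (Birgé, 2006; Baraud, Birgé and Sart, 2017). Differences of candidates are used to test Bellman residuals by Liu et al. (2025) and van der Laan, Syrgkanis and Kallus (2026). Hiding values behind intermediate states is familiar from the lower bounds of Mou et al. (2020) and Foster et al. (2022). Our construction makes that hidden structure learnable from labels at prescribed sample sizes.

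The results are statistical. They hold in expectation, the constants are large, and no efficient algorithm for (4) is claimed. Unlike the bound of Fard et al. (2011), they are not error certificates computable from the data. We also do not claim that the dependence on $\kappa$ and $H$ in Theorem 6 is optimal.

## 7 Appendix

### 7.1 Proof of Theorem 1

Let $k^*$ attain the minimum in the theorem, and let $s^*=(k^*,\theta^*)$ with $\theta^{*j}_i=v(U^j_i)$. Put $e_j(s)=\mu^j_s\,\varepsilon(f^j_N)$ and $e=e_1+e_2$.

*The prior.* Define a law $\mu^j_0$ on pairs $(k,y)$ as follows. Draw $k$ uniformly. Draw $y_i\sim L_{v(U^j_i)}$ independently for $i\le m$. Then, for $t=m,\dots,N-1$, draw $y_{t+1}$ from $L_\theta$ with $\theta=f^j_t(U^j_{t+1})$. Both $\mu^j_0$ and $\mu^j_{s^*}$ depend on the observations only through the list $U^j$.

The chain rule and (2) give
$$K(\mu^j_s,\mu^j_0)\le\log M+\tfrac\lambda2\{E_j(s)+S_j(s)\},\qquad
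E_j(s)=\sum_{i\le m}\big(\theta^j_i-v(U^j_i)\big)^2.\tag{8}$$
Let $I_j(f)=\sum_{i\le m}(f-v)^2(U^{\bar\jmath}_i)$. From $(a+b)^2\le2a^2+2b^2$,
$$E_{\bar\jmath}(s)\le2O_j(s)+2\mu^j_sI_j(f^j_N).\tag{9}$$

*An exponential moment.* Define
$$\Phi_j(f)=-\mu^j_{s^*}T(f,f^j_N)-\beta e_j(s^*)+\lambda I_j(f)+\tfrac\alpha2\varepsilon(f),$$
where the first integral acts on the second argument of $T$. Condition on $U^j$ and fix $f$. Jensen's inequality and (3) give
$$\mathbb E\big[\exp\{-\mu^j_{s^*}T(f,f^j_N)-\beta e_j(s^*)\}\mid U^j\big]\le C_0e^{-\alpha\varepsilon(f)}.$$
Since $e^{\lambda x}\le1+(e^\lambda-1)x$ on $[0,1]$,
$$\mathbb E[e^{\lambda I_j(f)}\mid U^j]\le e^{(e^\lambda-1)m\varepsilon(f)}\le e^{\alpha\varepsilon(f)/2}.$$
The first variable is a function of $\mathcal D$ and the second of $U^{\bar\jmath}$, so they are conditionally independent. Hence $\mathbb E[e^{\Phi_j(f)}\mid U^j]\le C_0$. By Fubini's theorem and Jensen's inequality,
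$$\Xi=\sum_{j=1}^2\Big\{\log M+\log\mu^j_0e^{\Phi_j(f^j_N)}\Big\}
\quad\text{satisfies}\quad\mathbb E\,\Xi\le2\log(MC_0).$$

*Change of measure.* For every realization and every $s$, the variational formula for relative entropy gives
$$\mu^j_s\Phi_j(f_N^j)\le K(\mu^j_s,\mu^j_0)+\log\mu^j_0e^{\Phi_j(f_N^j)}.$$
Sum over $j$ and insert (8) and (9). The terms containing $I_j$ cancel, leaving
$$\tfrac\alpha2e(s)\le G(s,s^*)+\operatorname{pen}(s)+\beta e(s^*)+\Xi\qquad\text{for all }s.\tag{10}$$

*The minimizer.* Let $\operatorname{crit}$ be the objective in (4). By antisymmetry and (10), $G(s^*,s')-\operatorname{pen}(s')\le\beta e(s^*)+\Xi$ for every $s'$. Therefore
$$\operatorname{pen}(\hat s)+G(\hat s,s^*)-\operatorname{pen}(s^*)\le\operatorname{crit}(\hat s)\le\operatorname{crit}(s^*)\le\operatorname{pen}(s^*)+\beta e(s^*)+\Xi.$$
Convexity of $\varepsilon$ and (10) at $s=\hat s$ now yield
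$$\alpha\,\varepsilon(\hat v)\le\tfrac\alpha2e(\hat s)\le2\{\operatorname{pen}(s^*)+\beta e(s^*)+\Xi\}.$$
Under $s^*$, the imagined labels have the true label law. Moreover, every prediction in the penalty is evaluated at a state independent of its training sample. Thus
$$\mathbb E\,S_j(s^*)=\sum_{t=m}^{N-1}\ell_{k^*}(t),\qquad
\mathbb E\,O_j(s^*)=m\,\ell_{k^*}(N),\qquad
\mathbb E\,e_j(s^*)=\ell_{k^*}(N).$$
Taking expectations completes the proof. □

### 7.2 Proof of Lemma 2

Unprimed functions are evaluated at $X$, primed functions at $X'$, and $\Delta f=f'-f$. Put
$$u=f-g,\qquad\phi=2-g^2,\qquad\tilde\phi=2-f^2,\qquad z=u/\phi,\qquad\tilde z=u/\tilde\phi.$$
Then $\phi,\tilde\phi\in[1,2]$, $|u|/2\le|z|\le1$, $|\tilde z|\le\min\{1,2|z|\}$ and $\tau=z\delta_f+\tilde z\delta_g$. Define
$$J=(\Delta z)^2+z^2(\Delta g)^2,\qquad W=(1-\gamma)z^2+\tfrac\gamma2J.$$
Since $\Delta u=\phi'\Delta z+z\Delta\phi$ and $\Delta f=\Delta g+\Delta u$,
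$$|z\Delta f|\le3|z\Delta g|+2|\Delta z|.\tag{11}$$

*The mean.* Expanding both sides verifies the identity
$$-2z\Delta u=-\Delta(z^2\phi)+\phi'(\Delta z)^2+z^2(\Delta g)^2+2gz^2\Delta g.$$
We also have $\delta_f-\delta_g=(1-\gamma)u-\gamma\Delta u$ and $\gamma\Delta g=(1-\gamma)(g-R)-\delta_g$. Substituting these into $\tau=z(\delta_f-\delta_g)+(z+\tilde z)\delta_g$ gives
$$\tau=(1-\gamma)z^2(2-gR)+\tfrac\gamma2\big\{\phi'(\Delta z)^2+z^2(\Delta g)^2-\Delta(z^2\phi)\big\}+h\delta_g,$$
where $h=z+\tilde z-gz^2$. By invariance, $\Delta(z^2\phi)$ has mean zero. Hence
$$\mathbb E\tau\ge\mathbb EW+\mathbb E[h\delta_g].\tag{12}$$

Let $r=g-v$. Using both parts of (1),
$$\mathbb E[h\delta_g]=\mathbb E[h(r-\gamma r')]=(1-\gamma)\mathbb E[hr]+\gamma\mathbb E[r'\Delta h].$$
Write $h=zw$, with $w=1+\phi/\tilde\phi-gz$. Then $|w|\le4$ and $|\Delta w|\le3|\Delta g|+4|\Delta f|+|\Delta z|$. By (11),
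$$|\Delta h|\le|w'\Delta z|+|z\Delta w|\le13|\Delta z|+15|z\Delta g|\le20\sqrt J.$$
Now $4|zr|\le z^2/2+8r^2$ and $20\sqrt J\,|r'|\le J/4+400r'^2$. It follows that $|\mathbb E[h\delta_g]|\le\frac12\mathbb EW+400\,\varepsilon(g)$. With (12),
$$\mathbb E\tau\ge\tfrac12\mathbb EW-400\,\varepsilon(g).\tag{13}$$

*The second moment.* By (11),
$$|\tau|\le3(1-\gamma)|z|+\gamma\big(|z\Delta f|+2|z\Delta g|\big)\le3(1-\gamma)|z|+\gamma\sqrt{29J}.$$
Convexity gives $\tau^2\le9(1-\gamma)z^2+29\gamma J\le58W$. Also $|\tau|\le2$.

*The exponential moment.* Use $e^{-x}\le1-x+x^2$ for $|x|\le1$, together with (13):
$$\mathbb E\,e^{-\tau/250}\le1-\frac{\mathbb EW}{1000}+1.6\,\varepsilon(g).$$
Finally, $\mathbb EW\ge\|u\|^2/(4H)$ and
$$\|u\|^2\ge\tfrac12\varepsilon(f)-\varepsilon(g).\tag{14}$$
Thus $\mathbb E\,e^{-\tau/250}\le\exp\{-\varepsilon(f)/(8000H)+2\varepsilon(g)\}$. Multiply over the $n$ independent transitions. □

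### 7.3 Proof of Lemma 5

In this subsection $\delta_f=f(Z)-(1-\gamma)R-\gamma\max_af(X',a)$ and $\bar\delta_f(z)=\mathbb E[\delta_f\mid Z=z]$. The norm $\|\cdot\|$ refers to $\nu$, and $\|\cdot\|_n$ to the empirical law of $Z_1,\dots,Z_n$. Put
$$u=f-g,\qquad\psi_r=\operatorname{sgn}(u)(|u|-r)_+,\qquad\Lambda=H\sqrt\kappa.$$
Let $r^*\ge0$ solve $r=\Lambda\|\psi_r\|$, and let $\hat r\ge0$ solve $r=2\Lambda\|\psi_r\|_n$. Each solution exists and is unique, because the right sides are continuous and nonincreasing. Define
$$s^2=n\|\psi_{\hat r}\|_n^2,\qquad
\Sigma=\sum_{i=1}^n\psi_{\hat r}(Z_i)(\delta_{f,i}+\delta_{g,i}),\qquad
T(f,g)=\frac{s^2}{16}\operatorname{sgn}\Sigma.$$
This is a comparison, and it does not use $\nu$.

By (7) and the Cauchy–Schwarz inequality, for every $z$,
$$\gamma\int\max_a|u(x',a)|\,P(dx'\mid z)\le\gamma\big(r^*+\sqrt\kappa\,\|\psi_{r^*}\|\big)=\gamma(1+1/H)\,r^*\le r^*.$$
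Consequently,
$$\psi_r(\bar\delta_f-\bar\delta_g)\ge|\psi_r|(|u|-r^*)\ge\psi_r^2\qquad\text{whenever }r\ge r^*.\tag{15}$$

*The event $\hat r\ge r^*$.* Condition on $Z_1,\dots,Z_n$ and put $D^2=\sum_i\bar\delta_g(Z_i)^2$. By (15), the conditional mean of $\Sigma$ is at least $s^2-2sD$. Its $i$th summand lies in an interval of length $2|\psi_{\hat r}(Z_i)|$.

If $s>4D$, Hoeffding's inequality bounds the conditional probability of $\Sigma\le0$ by $e^{-s^2/8}$. If $s\le4D$, then $-T\le-s^2/16+2D^2$. In both cases,
$$\mathbb E[e^{-T}\mid Z_1,\dots,Z_n]\le2\exp\{-s^2/16+2D^2\}.$$
We have $\|u\|_n\le\hat r+\|\psi_{\hat r}\|_n\le3\Lambda\|\psi_{\hat r}\|_n$. Thus $s^2/16\ge\eta\sum_iu(Z_i)^2$, where $\eta=1/(144\Lambda^2)$. Since $|u|,|\bar\delta_g|\le1$,
$$\mathbb E\,e^{-\eta u^2+2\bar\delta_g^2}\le\mathbb E\,e^{-\eta u^2}+\mathbb E[e^{2\bar\delta_g^2}-1]\le1-\tfrac\eta2\|u\|^2+7\|\bar\delta_g\|^2.$$
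Because $\bar\delta_q=0$, condition (7) gives $\|\bar\delta_g\|\le(1+\sqrt\kappa)\|g-q\|\le2\sqrt{\kappa\,\varepsilon(g)}$. This event therefore contributes at most
$$2\exp\{-n\|u\|^2/(288\Lambda^2)+28\kappa n\,\varepsilon(g)\}$$
to $\mathbb E\,e^{-T}$.

*The event $\hat r<r^*$.* Put $p=\|\psi_{r^*}\|^2$. On this event,
$$\|\psi_{r^*}\|_n\le\|\psi_{\hat r}\|_n=\hat r/(2\Lambda)<\sqrt p/2.$$
Hence $|T|\le np/64$, and the multiplicative Chernoff bound shows that the event has probability at most $e^{-9np/32}$. Since $\|u\|\le r^*+\sqrt p\le2\Lambda\sqrt p$, it contributes at most $e^{-np/4}\le\exp\{-n\|u\|^2/(16\Lambda^2)\}$.

Add the two contributions and use (14). □

### 7.4 Proof of Theorem 7

*Parameters.* Let $C_1=4320$ and $J=\lfloor\log_2H\rfloor$. For $0\le j\le J$, put $h_j=2^j$ and $t_j=C_1n/h_j$. Define
$$w_0=\zeta b(t_0),\qquad w_j=\zeta\{b(t_j)-b(t_{j-1})\}\quad(j\ge1),\qquad\varphi_j=w_j/h_j.$$
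Here $\zeta$ is the largest number in $(0,1]$ for which $H\sum_j\varphi_j\le1/4$. Telescoping gives
$$\sum_{j:\,t_j>t}w_j\le b(t).\tag{16}$$
Put $n'=2C_1n$, so that $t_J\le n'/H$. Summation by parts and monotonicity give
$$\sum_j\varphi_j\ge\frac\zeta2\sum_j\frac{b(t_j)}{h_j}\ge\frac\zeta{n'}\int_{t_J}^{n'}b\ge\frac{\zeta}{3n'}\int_{n'/H}^{2n'}b.$$
The last step uses $\int_{n'}^{2n'}b\le2\int_{n'/2}^{n'}b$. By the choice of $\zeta$,
$$H\sum_j\varphi_j\ge\min\{1/4,\ \Psi_b(n')/3\}.\tag{17}$$

*The environments.* There is a hub state $o$, and one component for each $j$ with $\varphi_j>0$. Put $d_j=\lceil3n\varphi_j\rceil+3$. Component $j$ has entrances $\mathrm{in}_0,\mathrm{in}_1$, exits $\mathrm{out}_0,\mathrm{out}_1$, and one gate for each $x\in\mathbb F_2^{d_j}$. Its unknown parameters are $\xi_j\in\mathbb F_2^{d_j}\setminus\{0\}$ and $\omega_j\in\mathbb F_2$.

The distribution $\rho$ gives mass $\varphi_jH/2$ to each entrance and exit of the component, and spreads mass $w_j$ uniformly over its gates. The hub receives the remaining mass, which is at least $1/4$. The chain stays in place except for the following moves.

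- From the hub, it moves to each entrance of component $j$ with probability $\varphi_j/(2\rho(o))$.
- From $\mathrm{in}_i$, with probability $1/H$, it moves to a uniform gate satisfying $\langle\xi_j,x\rangle=i+\omega_j$.
- From gate $x$, with probability $1/h_j$, it moves to $\mathrm{out}_{\langle\xi_j,x\rangle}$.
- From an exit, with probability $1/H$, it moves to the hub.

Each entrance and exit has inflow and outflow $\varphi_j/2$, each gate has $\varphi_j2^{-d_j}$, and the hub has $\sum_j\varphi_j$. Thus $\rho$ is invariant, and the chain is irreducible. The reward is 1 at every $\mathrm{out}_1$ and 0 elsewhere.

Merging gates of equal parity and relabelling each $\mathrm{in}_i$ by $i+\omega_j$ gives the same reward process for all parameter values. Hence the values of the hub and exits do not depend on the parameters. Put $\chi_h=(H-1)/(h+H-1)$, which is at least $1/3$ for $h\le H$. The Bellman equation gives
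$$v(\mathrm{out}_1)-v(\mathrm{out}_0)=\frac1{1+\gamma},\qquad
v(x)=\chi_{h_j}v(\mathrm{out}_{\langle\xi_j,x\rangle}),\qquad
v(\mathrm{in}_i)=\chi_H\chi_{h_j}v(\mathrm{out}_{i+\omega_j}).$$
Changing $\xi_j$ therefore changes $v$ on exactly half of that component's gates, by at least $1/6$. The squared norm of the change is at least $w_j/72$. Changing $\omega_j$ changes $v$ only at that component's entrances, by at least $1/18$. The squared norm $\Delta_j$ of this change is at least $\varphi_jH/324$.

*Part (a).* Estimate each $\xi_j$ by least squares on the labels at its gates, and each $\omega_j$ by least squares on the labels at its entrances. Output the corresponding value function.

Let $\tilde v$ be obtained from $v$ by changing one parameter. Markov's inequality for the square root of the likelihood ratio shows that $\tilde v$ fits $t$ labels at least as well as $v$ with probability at most
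$$\Big(\int e^{-(\tilde v-v)^2/8}d\rho\Big)^t\le e^{-t\|\tilde v-v\|^2/10}.$$
The expected error at the entrances of component $j$ is thus at most $\Delta_je^{-t\Delta_j/10}\le4/t$. At its gates the expected error is at most
$$w_j\min\{1,\,2^{d_j}e^{-tw_j/720}\}.$$
If $t\ge t_j$, then $2^{d_j}\le16e^{3n\varphi_j}\le16e^{tw_j/1440}$. The gate error is then at most $16w_je^{-tw_j/1440}\le8480/t$. Sum over the at most $\log_2(2H)$ components, using (16) for those with $t_j>t$. This proves (a).

*Part (b).* Draw all parameters uniformly and independently. Fix $j$ and condition on the parameters of the other components. Only two kinds of transition depend on $(\xi_j,\omega_j)$, and each has probability $\varphi_j$.

- An entrance-to-gate transition shows a uniform $x\in\mathbb F_2^{d_j}$ and the bit $\langle\xi_j,x\rangle+\omega_j$.
- A gate-to-exit transition shows a uniform $x$ and the bit $\langle\xi_j,x\rangle$.

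This description also defines a data law for $\xi_j=0$. Making $\xi_j$ uniform on the whole space changes the data law by at most $2^{-d_j}$ in total variation, for either value of $\omega_j$. After this change, whenever the displayed vectors are linearly independent, the displayed bits are independent and uniform whatever $\omega_j$ is.

The number $N_j$ of displayed vectors is binomial with parameters $n$ and $2\varphi_j$. They are linearly dependent with probability at most
$$\mathbb E\,2^{N_j-d_j}=(1+2\varphi_j)^n2^{-d_j}\le2^{3n\varphi_j-d_j}\le1/8.$$
The original data laws given $\omega_j=0$ and $\omega_j=1$ are therefore within total variation $1/8+2\cdot2^{-d_j}\le1/2$. Every test of $\omega_j$ errs with probability at least $1/4$.

Given any estimator, test $\omega_j$ by choosing the entrance values nearer to the estimate. When this test errs, the squared error at those entrances is at least $\Delta_j/4$. The entrances of different components are disjoint, so
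$$\mathbb E\,\varepsilon(\hat v)\ge\sum_j\frac{\Delta_j}{16}\ge\frac H{5184}\sum_j\varphi_j.$$
Inequality (17) completes the proof. □
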